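# The Curse of Variable Curvature: Multiplicative Oracle Lower Bounds on High-Dimensional Pinched Manifolds of Bounded Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that negative curvature multiplies the oracle complexity of geodesically ($g$)-convex optimization even on manifolds with no symmetry. Consider any Hadamard manifold of sufficiently high dimension whose curvature lies in $[-b^2\kappa^2,-\kappa^2]$ and has $\lceil b\rceil$ bounded covariant derivatives. Let $R$ bound the distance to a minimizer, and let $\zeta=\kappa R$ be large.

For $G$-Lipschitz objectives we prove the lower bound $\widetilde\Omega(\zeta Q^2)$, where $Q=GR/\varepsilon\ge\operatorname{polylog}\zeta$. For $L$-smooth objectives we prove $\widetilde\Omega(\sqrt{\zeta Q})$ when $Q\ge\zeta\operatorname{polylog}\zeta$. Here $Q=LR^2/\varepsilon$, or $Q=L/\mu$ under $\mu$-strong $g$-convexity with $\varepsilon\le\mu R^2/16$. The bounds hold at every initial point, for randomized methods, and for an oracle that returns the entire germ of the objective.

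Up to logarithms, these are the three dimension-free rates that Criscitiello and Boumal conjectured for hyperbolic space. The proof rests on a Dvoretzky-type theorem: in high dimension, suitable geodesic convex hulls carry an almost isometric action of an orthogonal group.

## 1 Introduction

Han (2026) describes negative curvature as a blessing for horospherically ($h$)-convex optimization and a curse for $g$-convex optimization. The two sides of this comparison are known in very different generality. The $h$-convex classes admit Euclidean rates on every Hadamard manifold (Criscitiello and Kim, 2025; Han, 2026). For $g$-convex objectives, the standard upper bounds carry an extra factor $\zeta$ or $\sqrt\zeta$. That this factor is necessary was proved only recently, for Lipschitz objectives and deterministic methods on hyperbolic space (Criscitiello, 2026; Wu et al., 2026).

Those proofs use convex half-spaces and exact hyperbolic trigonometry, and both can be destroyed by an arbitrarily small change of the metric. A generic manifold has no totally geodesic submanifold of intermediate dimension, and its convex sets are severely restricted (Lytchak and Petrunin, 2022). Its convex functions could therefore be easier to minimize, as $h$-convex functions are. In this paper we ask whether the multiplicative cost is caused by negative curvature itself or by the special structure of hyperbolic space.

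**Main results.** For pinched manifolds of bounded geometry and sufficiently high dimension, negative curvature suffices. On each such manifold, Theorem 3.1 gives the multiplicative lower bound for the Lipschitz, smooth, and smooth strongly convex classes, in the parameter ranges stated in the abstract. Neither randomization nor access to higher derivatives avoids it.

All three bounds come from one hard family (Theorem 3.2), which is built in three steps.

1. We recover approximate reflections on a random convex hull (Theorem 3.3).
2. We encode $\Theta(\zeta N)$ signs in a geodesic segment, $N$ at each angular scale. The convex hull of the segments sharing one sign plays the role of a hyperplane. The approximate reflections show that hulls for opposite signs stay apart.
3. We construct an objective that decreases linearly along the hidden segment. Near any point, it depends only on signs that can already be read from that point, and typically on few others.

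**Relation to prior work.** Hamilton and Moitra (2021) found the first curvature obstruction, for noisy oracles. Criscitiello and Boumal (2022) proved $\widetilde\Omega(\zeta)$ for deterministic methods with exact gradients, including on pinched manifolds. Han (2026) extended this bound to higher-order oracles on the hyperbolic plane and asked about randomized methods.

Criscitiello and Boumal (2023) proved additive bounds on hyperbolic space, such as $\widetilde\Omega(\zeta+\sqrt{L/\mu})$, and conjectured the multiplicative ones. Criscitiello (2026) and Wu et al. (2026) settled the Lipschitz case. Their bounds have no logarithmic loss and need much lower dimension than ours. They do not cover smooth objectives, randomized methods, or variable curvature.

We borrow several ideas. Hiding signs in a maximum goes back to Nemirovski and Yudin (1983). Criscitiello and Boumal (2023) implemented this with distances to hyperplanes and with Moreau smoothing, following Guzmán and Nemirovski (2015). Exact reflections appear in Criscitiello (2026), and extension by infimal convolution appears in Wu et al. (2026). Other debts are noted where they arise.

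## 2 Problem formulation and oracle model

### 2.1 Pinched Hadamard geometry

**Definition 2.1.** Let $b\ge1$, $b_1\ge0$ and $\kappa>0$. A Hadamard manifold $\mathcal M$ with curvature tensor $\mathrm{Rm}$ is *$(b,b_1)$-pinched at scale $\kappa$* if
$$
-b^2\kappa^2\le\operatorname{Sec}\le-\kappa^2,\qquad
\|\nabla^j\mathrm{Rm}\|_{\rm op}\le b_1\kappa^{2+j}\quad(1\le j\le\lceil b\rceil).
$$

The norm is the supremum over unit vectors, so the definition does not involve the dimension. Examples include all rank-one symmetric spaces of noncompact type and their sufficiently small smooth perturbations.

Take $\kappa=1$. Convexity always means geodesic convexity. Primes denote derivatives along a unit-speed geodesic, in the sense of distributions. Let $d_z$ be the distance to a point $z$. For a closed convex set $\Sigma$, let $d_\Sigma$ be the distance to it and $\pi_\Sigma$ the projection onto it. We use the following standard comparisons (Bridson and Haefliger, 1999; Alexander and Bishop, 2003):
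$$
(\cosh d_z)''\ge\cosh d_z,\qquad(\sinh d_\Sigma)''\ge\sinh d_\Sigma,\tag{2.1}
$$
$$
d_z''\le b\coth(bd_z)(1-d_z'^2),\qquad1\le(d_z^2/2)''\le bd_z\coth(bd_z),\tag{2.2}
$$
$$
\cosh d(x,y)\ge\cosh d_\Sigma(x)\,\cosh d(\pi_\Sigma x,y)\qquad(y\in\Sigma).\tag{2.3}
$$

The barycenter of a finitely supported probability measure lies in the closed convex hull of its support. It is $1$-Lipschitz for the Wasserstein distance $W_1$ (Sturm, 2003).

### 2.2 The three optimization classes

Fix an initial point $x_0$ and a radius $R$, and put $\zeta=\kappa R$. Every objective is convex on $\mathcal M$ and has a minimizer in $\overline B(x_0,R)$. An $\varepsilon$-solution satisfies $f(x)-\min f\le\varepsilon$. A function is $L$-smooth if its gradient is $L$-Lipschitz under parallel transport.

- *Lipschitz class.* The objective is $G$-Lipschitz on $\mathcal M$, and $Q=GR/\varepsilon$.
- *Smooth class.* The objective is $L$-smooth on $\mathcal M$, and $Q=LR^2/\varepsilon$.
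- *Strongly convex class.* The objective is $\mu$-strongly convex on $\mathcal M$ and $L$-smooth on $\overline B(x_0,10R)$. Here $Q=L/\mu$ and $\varepsilon\le\mu R^2/16$.

### 2.3 Local oracles

A *local query* at $x$ returns the germ of $f$ at $x$. It therefore supplies the value, all subgradients, and every covariant derivative that exists there. A method knows the manifold and the class parameters. It may query anywhere, randomize, compute without restriction, and output an unqueried point.

**Notation.** Constants $c,C>0$, including those implicit in $\asymp$ and $O(\cdot)$, depend only on $b$ and $b_1$. Tildes hide powers of $\log(\zeta Q)$. We write $a\wedge a'=\min\{a,a'\}$.

## 3 Main results

**Theorem 3.1 (Multiplicative lower bounds).** Fix $b,b_1$. There are $c,\zeta_0>0$ such that, for every $\zeta\ge\zeta_0$ and every $Q$, there is $n_0$ with the following property.

Let $\mathcal M$ be any $(b,b_1)$-pinched manifold at scale $\kappa$ of dimension at least $n_0$. Let $x_0\in\mathcal M$ and $R=\zeta/\kappa$. Suppose that a randomized method makes at most $T$ local queries and returns an $\varepsilon$-solution with probability at least $1/2$ for every objective in one of the three classes.

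1. For the Lipschitz class, if $Q\ge\log^{11}\zeta$, then
$$T\ge c\,\zeta Q^2/\log^{24}(\zeta Q).$$
2. For the smooth class and the strongly convex class, if $Q\ge\zeta\log^{23}\zeta$, then
$$T\ge c\sqrt{\zeta Q}/\log^{15}Q.$$

The strongly convex class is empty unless $Q\ge c\zeta$ (Criscitiello and Boumal, 2022). Its whole range is thus covered, up to logarithms. We have not optimized the logarithmic exponents.

**Table 1.** Dimension-free complexity for large $\zeta$.

| Bound | Geometry | Lipschitz | Strongly convex | Reference |
|---|---|---|---|---|
| upper, $h$-convex | every Hadamard | $O(Q^2)$ | $\widetilde O(\sqrt Q)$ | Criscitiello and Kim (2025) |
| upper, $g$-convex | every pinched | $O(\zeta Q^2)$ | $\widetilde O(\sqrt{\zeta Q})^\dagger$ | Zhang and Sra (2016); Kim and Yang (2022) |
| lower, deterministic | hyperbolic | $\widetilde\Omega(\zeta+Q^2/\zeta^2)$ | $\widetilde\Omega(\zeta+\sqrt Q)$ | Criscitiello and Boumal (2023) |
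| lower, deterministic | hyperbolic | $\Omega(\zeta Q^2)$ | | Criscitiello (2026); Wu et al. (2026) |
| **lower, randomized** | **every $(b,b_1)$-pinched** | $\widetilde\Omega(\zeta Q^2)$ | $\widetilde\Omega(\sqrt{\zeta Q})$ | **Theorem 3.1** |

Lower bounds concern $g$-convex objectives in sufficiently high dimension. The strongly convex column takes $\varepsilon\asymp\mu R^2$. $\dagger$ This rate assumes that the iterates remain in the working ball; see Criscitiello and Boumal (2023, Table 1).

From now on $\kappa=1$, $o=x_0$, and $t=d(o,\cdot)$. Theorem 3.1 follows by rescaling a single family.

**Theorem 3.2 (One hard family).** There is $r_0=r_0(b,b_1)$ with the following property. Let $r\ge r_0$, let $N\ge1$ be an integer, and put $\mathcal L=\log(Nr)$. Let $\mathcal M$ be $(b,b_1)$-pinched at scale $1$, of dimension at least $n_0(b,r,N)$.

Then there is a finitely supported distribution on convex functions $f:\mathcal M\to\mathbb R$ that are $\mathcal L^{10}\sqrt N$-Lipschitz and $\mathcal L^{22}N^2$-smooth. Both $f$ and $f+t^2/(4r)$ have minimizers in $B(o,2r)$. For either objective, a method making at most $Nr/\mathcal L^4$ local queries finds an $(r/8)$-solution with probability at most $1/10$.

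The geometric input needs only a lower curvature bound. Given a linear isometry $E:\mathbb R^m\to T_o\mathcal M$, write $[\xi]=\operatorname{Exp}_o(E\xi)$.

**Theorem 3.3 (Approximate symmetry).** For all $m,r,b$ and $\eta>0$ there is $n_0$ with the following property. Let $\mathcal M$ be a Hadamard manifold with $\operatorname{Sec}\ge-b^2$ and dimension at least $n_0$, and let $o\in\mathcal M$. There is a choice of $E$ such that
$$\widehat Y=\overline{\operatorname{conv}}\{[\xi]:|\xi|\le r\}$$
admits a map $O(m)\times\widehat Y\to\widehat Y$, $(g,x)\mapsto gx$, satisfying:

1. $|d(gx,gy)-d(x,y)|\le\eta$;
2. $d(g(g'x),(gg')x)\le\eta$;
3. $d(g[\xi],[g\xi])\le\eta$ for $|\xi|\le r$;
4. $d(gx,x)\le\eta$ for $x\in\overline{\operatorname{conv}}\{[\xi]:|\xi|\le r,\ g\xi=\xi\}$.

## 4 Approximate symmetry of convex hulls

In this section $Z$ is a nonempty compact set and $Y=\overline{\operatorname{conv}}\,Z$.

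**Lemma 4.1 (Local maximum principle).** Let $x\in Y$, and let $\varphi$ be continuous and convex on $B=\overline B(x,a)$. Then $\varphi(y)\ge\varphi(x)$ for some $y\in(Y\cap\partial B)\cup(Z\cap B)$.

*Proof.* Otherwise choose $v<\varphi(x)$ above the maximum of $\varphi$ on that compact set. Remove $\{y\in B:\varphi(y)>v\}$ from $Y$. What remains is closed and contains $Z$.

It is also convex. For a segment with endpoints in it, $\varphi\le v$ at both ends of the intersection with $B$, and hence on the whole intersection. This contradicts the minimality of $Y$. ∎

A *recipe* in $k$ variables is either a variable or a barycenter of finitely many recipes with fixed weights. It defines a map $\mathcal M^k\to\mathcal M$ that is $1$-Lipschitz for the maximum metric. Its value lies in the closed convex hull of its arguments.

**Lemma 4.2 (Finitely many recipes suffice).** Given $k,D,b,\eta$, there is a finite set of recipes with the following property. In every Hadamard manifold with $\operatorname{Sec}\ge-b^2$, their values on any $Z=\{z_1,\dots,z_k\}$ of diameter at most $D$ are $\eta$-dense in $Y$.

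This fails in general Hadamard spaces, where $Y$ need not be compact (Goodwin, 2026).

*Proof.* In this proof, constants may also depend on $D$. Fix $0<a\le1/b$ and $x\in Y\setminus Z$. For a unit vector $v\in T_x\mathcal M$, put $y_v=\operatorname{Exp}_x(-av)$. By (2.2), the function
$$\varphi=ba\coth(ba)\,d_{y_v}^2-d_x^2$$
is convex on $B=\overline B(x,a)$. Lemma 4.1 gives $y\in(Y\cap\partial B)\cup(Z\cap B)$ with $\varphi(y)\ge a^2$. The map $\operatorname{Exp}_x$ is $(1+Ca^2)$-Lipschitz on the ball of radius $a$, so
$$
a^2\le|\operatorname{Log}_xy+av|^2-|\operatorname{Log}_xy|^2+Ca^4 .
$$
Thus $\langle v,\operatorname{Log}_xy\rangle\ge-Ca^3$.

Since $v$ is arbitrary, Euclidean separation gives a finitely supported probability measure $\nu_x$ on $(Y\cap\partial B)\cup(Z\cap B)$ with $|\int\operatorname{Log}_xy\,d\nu_x|\le Ca^3$. By strong convexity of squared distance, its barycenter is within $Ca^3$ of $x$. For $x\in Z$, put $\nu_x=\delta_x$.

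Let $(y_i)$ be the Markov chain with these transitions, started at $x$. A step that ends outside $Z$ has length $a$. The Hadamard cosine inequality therefore gives
$$
\mathbb E\,d(y_{i+1},z_1)^2\ge\mathbb E\,d(y_i,z_1)^2+a^2\,\mathbb P(y_{i+1}\notin Z)-Ca^3 .
$$
Summing shows that $\mathbb P(y_l\notin Z)\le D^2/(la^2)+Ca$.

Replace $y_l$ by $z_1$ whenever $y_l\notin Z$, and take barycenters backward through the transition tree. By $W_1$-contraction, the result is within $Cla^3+D\,\mathbb P(y_l\notin Z)$ of $x$. For $l=\lceil a^{-5/2}\rceil$ and small $a$, this is at most $\eta/2$. Hence iterated barycenters of depth $l$ are $\eta/2$-dense in $Y$.

Finally, suppose that finitely many recipes approximate all barycenters of depth $i$. Their barycenters, with weights in a fine finite net of the simplex, approximate those of depth $i+1$ with additional error at most $\eta/(2l)$. Induction completes the proof. ∎

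The next argument follows Milman's proof of Dvoretzky's theorem (Milman and Schechtman, 1986).

*Proof of Theorem 3.3.* Put $\eta'=\eta/8$. The map $\xi\mapsto[\xi]$ is $e^{br}$-Lipschitz on $B_r=\{|\xi|\le r\}$. Choose $k$ so that every nonempty $A\subseteq B_r$ contains an $\eta'e^{-br}$-net of at most $k$ points. Take the recipes of Lemma 4.2 for $(k,2r,b,\eta')$.

A *formal point* $\mathsf p$ consists of one of these recipes and entries $\xi_1,\dots,\xi_k\in B_r$. Let $[\mathsf p]$ be the value of the recipe on $[\xi_1],\dots,[\xi_k]$. The group $O(m)$ acts on the entries. Neighborhoods of convex sets are convex, so every point of $\overline{\operatorname{conv}}[A]$ is within $2\eta'$ of some $[\mathsf p]$ with entries in $A$.

Draw $E$ from the Haar measure, and let $n=\dim\mathcal M$. The distance $d([\mathsf p],[\mathsf p'])$ is a $2re^{br}$-Lipschitz function of $E$. By concentration on the orthogonal group, it deviates from its mean by more than $u$ with probability at most $2\exp(-cnu^2/(re^{br})^2)$.

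This distance is also Lipschitz in the entries, uniformly in $n$. A union bound over a finite net therefore gives, for large $n$, one $E$ for which all these distances are within $\eta'$ of their means. The means are invariant because $Eg$ has the law of $E$. Hence
$$
\bigl|d([g\mathsf p],[g\mathsf p'])-d([\mathsf p],[\mathsf p'])\bigr|\le2\eta' .
$$

For $x\in\widehat Y$, choose $\mathsf p_x$ with $d(x,[\mathsf p_x])\le2\eta'$, and set $gx=[g\mathsf p_x]$. Property 1 is immediate. Moreover, $d(x,[\mathsf p])\le2\eta'$ implies $d(gx,[g\mathsf p])\le6\eta'$. Properties 2, 3 and 4 follow by taking for $\mathsf p$, respectively, $g'\mathsf p_x$, a formal point with all entries $\xi$, and a formal point whose entries are fixed by $g$. ∎

Strictly negative curvature gives more control of hulls. Part (b) below is a case of results of Anderson (1983) and Bowditch (1994). We include a proof to show that its constant is dimension-free.

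**Lemma 4.3 (Chains in a hull).** Suppose that $-b^2\le\operatorname{Sec}\le-1$, and put $c_1=1/(8b)$.

(a) Let $H\ge0$ be continuous with $H''\ge H$, and let $y_0\in Y$ satisfy $H(y_0)>0$. There are $y_1,\dots,y_l\in Y$ with $y_l\in Z$ and
$$d(y_{i-1},y_i)\le1,\qquad H(y_i)\ge(1+c_1)^{i-1}H(y_0).$$

(b) If $Z$ is a union of segments issuing from $o$, then every point of $Y$ is within a constant $D_0$ of $Z$.

*Proof.* Given $y\in Y$ with $H(y)>0$, put $\varphi=H-c_1H(y)d_y^2$ on $\overline B(y,1)$. By (2.2), $\varphi$ is convex where $\varphi>H(y)/2$. Thus $\max\{\varphi,H(y)/2\}$ is convex.

Lemma 4.1 gives either a point of $Z$ with $H\ge H(y)$, or a point of $Y$ at distance one with $H\ge(1+c_1)H(y)$. Iterate. The process stops because $H$ is bounded on $Y$, which proves (a).

For (b), take $H=\cosh t$. Then $t(y_i)\ge t(y_0)+c(i-1)$. At radius $t\ge t(y_0)$, projection onto $\overline B(o,t(y_0))$ multiplies lengths by at most $e^{t(y_0)-t}$. The projected chain thus has bounded length. It starts at $y_0$ and ends in $Z$. ∎

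## 5 Separation of convex hulls

Fix $r\ge r_0$ and $N\ge1$, and set
$$
K=\lfloor r/4\rfloor,\qquad\Lambda=\mathcal L^8\sqrt N,\qquad
\alpha_k=\frac{2^{-k}}{r\mathcal L^8}\quad(k\in\mathbb Z),\qquad
\ell_0=\frac1{r\Lambda}.
$$
By enlarging $r_0$, we may assume that $\mathcal L$ exceeds any given constant.

Apply Theorem 3.3 with $m=KN+1$ and $\eta=\alpha_K^2/N$. Denote the standard basis of $\mathbb R^m$ by $e_0$ and $e_i$, where $i=(k,j)\in\{1,\dots,K\}\times\{1,\dots,N\}$. We call $k$ the *level* of $i$.

### 5.1 Divergence of rays

We first show that one function controls the divergence of rays from both sides. This is the only place where derivatives of curvature are used. Trading high derivatives against expansion is reminiscent of Yomdin (1987).

Fix a basis vector $e\ne e_0$. Put $\sigma(a,\phi)=[a(\cos\phi\,e_0+\sin\phi\,e)]$, and define
$$
S(a)=\max_\phi|\partial_\phi\sigma(a,\phi)|\quad(a\ge1),\qquad S(a)=S(1)e^{a-1}\quad(a\le1).
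$$
By Jacobi field comparison, $S$ is convex, $1\le S(1)\le C$, and $1\le\dot S/S\le2b$. Define the *branching time* $\beta(\phi)$ by $\phi S(\beta(\phi))=1$.

**Lemma 5.1 (Two-sided divergence).** If unit vectors $u,u'\in\mathbb R^m$ make an angle $\phi>0$, and $0\le a\le r$, then
$$
2(a-\beta(\phi))-C\le d([au],[au'])\le C\log(1+\phi S(a))+3\eta .
$$

*Proof.* By Theorem 3.3, pairs with the same $a$ and $\phi$ have the same distance up to $3\eta$. For pairs on $\sigma$, the distance is at most $\phi S(a)$ and is $2$-Lipschitz in $a$. This gives the upper bound.

For the lower bound, we claim that
$$
|D_\phi\partial_\phi\sigma|\le CS(a)^2 .\tag{5.1}
$$
Put $J=\lceil b\rceil+1$, $X_i=D_\phi^{i-1}\partial_\phi\sigma$ and $W_i=D_\phi^i\partial_a\sigma$. Let
$$M_i(a)=\max_\phi\,(b|X_i|+|W_i|).$$
Then $M_i(0)=1$, and Jacobi field comparison gives $M_1\asymp S$ on $[0,\infty)$. Commuting derivatives gives
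$$
D_aX_J=W_J+\sum_{l=0}^{J-2}D_\phi^l\bigl(\mathrm{Rm}(W_0,X_1)X_{J-1-l}\bigr),\qquad
D_aW_J=\sum_{l=0}^{J-1}D_\phi^l\bigl(\mathrm{Rm}(W_0,X_1)W_{J-1-l}\bigr).
$$

Expand the sums by Leibniz' rule. One term is $\mathrm{Rm}(W_0,X_J)W_0$, of norm at most $b^2|X_J|$. Every other term involves $\nabla^j\mathrm{Rm}$ with $j\le J-1$. It is bounded by $CM_{i_1}\cdots M_{i_q}$, with $q\ge2$ positive indices summing to $J$.

Put $\Theta=\max\{1,M_J/M_1^J\}$. The Landau–Kolmogorov inequality, applied after parallel transport in $\phi$, gives
$$M_i\le CM_1^i\,\Theta^{(i-1)/(J-1)}.$$
Each of the products above is therefore at most $CM_1^J\Theta^{(J-2)/(J-1)}$. Since $M_1(a)\ge ce^{a-a'}M_1(a')$ for $a'\le a$, Gronwall's inequality yields
$$
\Theta(a)\le C+C\int_0^ae^{(b-J)(a-a')}\,\Theta(a')^{(J-2)/(J-1)}\,da' .
$$
Here $b-J\le-1$ and the power of $\Theta$ is below one. Thus $\Theta\le C$, which proves (5.1).

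Let $c_0\le1$ be a small constant, and define $a_1\le\beta(\phi)$ by $\phi S(a_1)=c_0$. We may assume $a\ge a_1$. If $a_1<1$, then $\phi\ge c$, and hyperbolic comparison gives distance at least $2a-C$. This suffices because $\beta(\phi)\ge-C$.

Otherwise, follow $\sigma(a_1,\cdot)$ for an angle $\phi$, starting where its speed is $S(a_1)$. By (5.1), the speed stays above $S(a_1)/2$. Half the squared distance from the starting point then has second derivative at least $(1/4-Cc_0)S(a_1)^2\ge S(a_1)^2/8$. Hence
$$d([a_1u],[a_1u'])\ge c_0/3-3\eta\ge c_0/4.$$
In curvature at most $-1$, the ratio $\sinh\bigl(d([au],[au'])/2\bigr)/\sinh a$ is nondecreasing in $a$. The distance at time $a$ is therefore at least $2(a-a_1)-C$. ∎

Put $t_k=\beta(\alpha_k)$, so that $t_{k+1}-t_k\ge c$. We need a smooth measure of the spread of rays at angle $\alpha_k$.

Follow the graph of $\alpha_kS$ until its slope reaches one, and continue with slope one. At the junction its value lies in $[1/(2b),1]$. Convolve with a fixed smooth probability density supported in $[0,1]$, and call the result $\omega_k$. This function is convex and increasing. It satisfies $\dot\omega_k\le C(1\wedge\omega_k)$ and $\ddot\omega_k\le C\omega_k$, and it is affine where $\omega_k\ge2$.

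Define $w_k=\omega_k(\sqrt{1+t^2})$ on $\mathcal M$. Then $w_k$ is smooth and convex. With (2.2) we obtain
$$
w_k\asymp\log(1+\alpha_kS(t)),\qquad|w_k'|\le C(1\wedge w_k),\tag{5.2}
$$
$$
w_kw_k''+w_k'^2\le C\min\bigl\{w_k^2,\ 1+w_k(1-t'^2+1/t)\bigr\}.\tag{5.3}
$$
In particular, $w_k\asymp w_{k+1}$, and $w_{k'}\le Cw_k$ for $k'\ge k$.

### 5.2 Candidate segments and walls

For $s\in\{\pm1\}^{KN}$, let $u(s)$ be the unit vector in the direction
$$
e_0+\frac1{\sqrt N}\sum_{k=1}^K\alpha_k\sum_{j=1}^Ns_{kj}e_{kj}.
$$
The *candidate segment* of $s$ is $\gamma(a)=[au(s)]$, $0\le a\le r$. For $k\in\mathbb Z$, define $\gamma_k$ in the same way after deleting all levels above $k$. Thus $\gamma_k$ is independent of $s$ for $k\le0$, and equals $\gamma$ for $k\ge K$. The angle between $\gamma_k$ and $\gamma$ is at most $\alpha_k$, so Lemma 5.1 gives
$$
d(\gamma_k(a),\gamma(a))\le Cw_k(x)\qquad\text{whenever }a\le t(x)+1 .\tag{5.4}
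$$

Let $Z$ be the union of all candidate segments, and let $Y=\overline{\operatorname{conv}}\,Z$. The *wall* $\Sigma_i^\pm$ is the closed convex hull of the candidates with $s_i=\pm1$. Write $\ell_i^\pm$ for the distance to it, and $D_i=\ell_i^++\ell_i^-$. None of these objects depends on the instance.

Changing one sign of level $k$ leaves $\gamma_{k-1}$ unchanged. Apply (5.4) either at $z$ or after moving back to time $t_k$. For $i$ of level $k$, this gives
$$
\ell_i^\pm(z)\le\min\{Cw_k(z),\ (t(z)-t_k)_++C\}\qquad(z\in Z).\tag{5.5}
$$

**Lemma 5.2 (Opposite walls stay apart).** Let $i$ have level $k$.

(a) For $x\in Y$, $\ D_i(x)\ge t(x)-t_k-C\mathcal L$.

(b) For $x\in\mathcal M$, $\ w_k(x)\le C\bigl(\alpha_k+\sqrt N\,D_i(x)\bigr)$.

*Proof.* Put $\theta=\alpha_k/\sqrt N$. Let $g^\pm\in O(m)$ be the reflection in the hyperplane $\{\xi_i=\pm\theta\xi_0\}$. By Theorem 3.3, it moves points of $\Sigma_i^\pm$ by at most $\eta$. For $x\in Y$, the same theorem gives
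$$
d(x,g^\pm x)\le2\ell_i^\pm(x)+2\eta,\qquad
d(x,(gg')x)\le d(x,gx)+d(x,g'x)+2\eta .
$$
Hence $g=(g^+g^-)^q$ moves $x$ by at most $2qD_i(x)+8q\eta$.

The element $g$ rotates the $(e_0,e_i)$-plane by $4q\arctan\theta$. Every candidate direction has $e_0$-component at least $0.9$. If $4q\theta\le\pi$, then $g$ moves each such direction by an angle of at least $q\theta$.

By Lemma 4.3(b), $x$ is within $D_0$ of a candidate point $[au]$, and
$$d([au],[agu])\le d(x,gx)+2D_0+2\eta.$$
Lemma 5.1 now yields
$$
qD_i(x)\ge t(x)-\beta(q\theta)-C\qquad(x\in Y,\ 4q\theta\le\pi).\tag{5.6}
$$
Taking $q=1$ and using $\beta(\theta)\le t_k+\log\sqrt N$ proves (a).

For general $x$, (2.3) gives $D_i(x)\ge\max\{D_i(\pi_Yx),d_Y(x)\}$. So (5.6) holds on all of $\mathcal M$ with $2q$ in place of $q$ on the left.

Put $W=\alpha_kS(t(x))$ and $q=\lceil C_2\sqrt N/(1\wedge W)\rceil$, with $C_2$ a large constant. If $S(t(x))\le8C_2$, then (b) follows from (5.2). Otherwise $4q\theta\le\pi$, and
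$$
t(x)-\beta(q\theta)\ge\frac1{2b}\log\bigl(C_2\max\{1,W\}\bigr).
$$
For large $C_2$ it follows that
$$\sqrt N\,D_i(x)\ge c(1\wedge W)\bigl(1+\log\max\{1,W\}\bigr)\ge c\log(1+W).\qquad∎$$

The next lemma says that, at any point, only logarithmically many levels compete for the most distant wall.

**Lemma 5.3 (Few competing walls).** Fix $s$ and $y\in\mathcal M$. Let $\mathcal R(y,s)$ be the set of indices $i$ with
$$
\sinh\ell_i^{s_i}(y)\ge\max\Bigl\{2\sinh\ell_0,\ 2\sinh d_Y(y),\ \tfrac14\max_{i'}\sinh\ell_{i'}^{s_{i'}}(y)\Bigr\}.
$$
Then $|\mathcal R(y,s)|\le CN\mathcal L$.

*Proof.* Let $i\in\mathcal R(y,s)$ have level $k$. Write $\ell_i=\ell_i^{s_i}$ and $y_0=\pi_Yy$. Since $\ell_i(y)\le d_Y(y)+\ell_i(y_0)$, the first two conditions force $\ell_i(y_0)\ge\ell_0/4$.

Follow the chain of Lemma 4.3(a) for $H=\sinh\ell_i$. Within $C\mathcal L$ steps, it either ends in $Z$ or reaches a point with $\ell_i\ge D_0+1$. In both cases there is $z\in Z$ with
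$$d(z,y_0)\le C\mathcal L,\qquad\ell_i(z)\ge\ell_0/4.$$

The point $z$ must lie on a candidate with the opposite sign at $i$, so $D_i(z)=\ell_i(z)$. The first bound in (5.5) gives $t_k\le t(z)+C\mathcal L$. The second bound and Lemma 5.2(a) then give $\ell_i(z)=t(z)-t_k+O(\mathcal L)$. By (2.3),
$$
\ell_i(y)=d_Y(y)+\ell_i(y_0)+O(1)=d_Y(y)+t(y_0)-t_k+O(\mathcal L).
$$
By the third condition, the values $\ell_i(y)$ for $i\in\mathcal R(y,s)$ differ by at most $\log4$. Thus the corresponding $t_k$ lie in one interval of length $C\mathcal L$, which allows only $C\mathcal L$ levels. ∎

## 6 The hard objective

An *instance* consists of signs $s$ and integers $0\le\tau_i\le2N\mathcal L$. Put $\delta=1/(4N\mathcal L)$ and $\varpi_i=\frac14e^{-\delta\tau_i}\in[\frac18,\frac14]$. Define
$$
\sinh\ell=\max\Bigl\{\sinh d_Y,\ \max_i\varpi_i\sinh\ell_i^{s_i}\Bigr\},\qquad
\lambda=\max\{1/r,\ \Lambda\ell\}.
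$$
The function $\ell$ is $1$-Lipschitz and vanishes on $\gamma$. It satisfies $\ell_i^{s_i}\le8\ell$ and, by (2.1), $(\sinh\ell)''\ge\sinh\ell$.

Let $\rho$ and $\rho_k$ be the distances to $\gamma$ and $\gamma_k$. Let $\widehat s_i(x)$ be the sign of the wall $\Sigma_i^\pm$ nearer to $x$, with a fixed rule for ties. It does not depend on the instance.

**Lemma 6.1 (Reading signs from a point).** There is a constant $C_*$ such that the following hold.

(a) If $w_k(x)\ge C_*\lambda(x)/\mathcal L^8$, then $s_i=\widehat s_i(x)$ for every $i$ of level at most $k$.

(b) $\rho\le C(\ell+\mathcal L)$ on $\mathcal M$.

*Proof.* For such an $i$, Lemma 5.2(b) gives
$$
w_k(x)\le C\bigl(\alpha_0+\sqrt ND_i(x)\bigr)\le C\mathcal L^{-8}\bigl(\lambda(x)+\Lambda D_i(x)\bigr).
$$
For large $C_*$, this forces $D_i(x)>16\lambda(x)/\Lambda\ge2\ell_i^{s_i}(x)$, which proves (a).

For (b), choose $z\in Z$ within $\ell(x)+D_0$ of $x$. Suppose its candidate is not $\gamma$, and let $i$ be an index of smallest level $k$ at which the signs differ. By (5.4),
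$$\rho(z)\le Cw_k(z)\le C+C(t(z)-t_k)_+.$$
Lemma 5.2(a) gives $t(z)-t_k\le\ell_i^{s_i}(z)+C\mathcal L\le9\ell(x)+C\mathcal L$. ∎

### 6.1 Descent along a segment

Let $\chi(d)=d^2$ for $d\le1$, and $\chi(d)=2d-1$ for $d\ge1$. Define
$$
V(x)=\min_{0\le a\le r}\{\chi(d(x,\gamma(a)))-a\},
$$
and define $V_k$ using $\gamma_k$. These functions are $2$-Lipschitz. They are convex because distance is jointly convex. By (2.2), they are touched from above at every point by a function with Hessian at most $C$. Hence they are differentiable, with first-order Taylor remainder at most $C$ times the squared distance.

**Lemma 6.2 (Truncation error).** We have $V\ge-\min\{t+1,r\}$. There is a constant $C_1$ such that
$$
|\rho_k-\rho|\le C_1w_k,\qquad|V_k-V|\le C_1w_k\bigl(1\wedge(\rho+w_k)\bigr).
$$

*Proof.* Let $\gamma(a_0)$ be the point of $\gamma$ nearest to $x$. Then $a_0\le t(x)$, and the same holds for $\gamma_k$. Thus (5.4) gives the bound for $\rho_k$.

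For $a\ge a_0$, the function $a\mapsto d(x,\gamma(a))$ is at least $a-a_0$. By (2.1), its slope is at least $\tanh(a-a_0)$. Since $2\tanh1>1$, a minimizer $a$ in the definition of $V$ lies in $[a_0,a_0+1]$. This gives the lower bound on $V$.

Put $y=\gamma(a)$ and $y'=\gamma_k(a)$. Then $V_k-V\le2d(y,y')\le Cw_k$.

Suppose now that $\rho+w_k\le1$. The vector $\operatorname{Log}_yx$ is within $\rho$ of $-(a-a_0)\dot\gamma(a)$. Convexity of $t$ and $t(y')=t(y)$ give $\langle\dot\gamma(a),\operatorname{Log}_yy'\rangle\le0$. Therefore
$$
d(x,y')^2-d(x,y)^2\le-2\langle\operatorname{Log}_yx,\operatorname{Log}_yy'\rangle+Cw_k^2\le Cw_k(\rho+w_k).
$$
The function $\chi$ is nondecreasing and $1$-Lipschitz in $d^2$, so the same bound holds for $V_k-V$. Exchanging $\gamma$ and $\gamma_k$ gives the reverse inequalities. ∎

### 6.2 Switching between levels

A query to $V$ could reveal all the signs. We instead use $V_k$ at points where the first $k$ levels can already be read. Switching between levels costs convexity, and negative curvature pays for it through (2.1).

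Put $h=\max\{\rho,\lambda\}$ and $h_k=\max\{\rho_k,\lambda\}$. With $A=3C_1+3$ and $P=\mathcal L^5$, let
$$
\psi(h)=(1+h)\log(1+h)-h,\qquad\Psi(h,w)=\psi(h+Aw)-\frac{Pw^2}{1+h}.
$$
Note that $\Psi$ is increasing in $h$. On $\mathcal B=\overline B(o,10r)$, define
$$
\Phi_k=V_k+\Psi(h_k,w_k),\qquad F=\sup_{k\in\mathbb Z}\Phi_k+t^2/r^2 .
$$
A level attaining the supremum is called *active*.

**Lemma 6.3 (Active levels).** At each point of $\mathcal B$, the supremum is attained and exceeds $V+\psi(h)$. Every active level satisfies
$$
c\,h/\mathcal L^6\le w_k\le C\,h/\mathcal L^4 .\tag{6.1}
$$

*Proof.* Write
$$\Phi_k-V-\psi(h)=\Delta_k-\frac{Pw_k^2}{1+h_k}.$$
We have $\dot\psi(v)=\log(1+v)\ge(1\wedge v)/2$. Lemma 6.2 and the choice of $A$ give
$$
w_k(1\wedge h)\le\Delta_k\le Cw_k\log(1+h+w_k).\tag{6.2}
$$

By (5.2), some level $k^*$ has $ch/P\le w_{k^*}\le h/(4P)$. For this level,
$$\Phi_{k^*}-V-\psi(h)\ge\tfrac12w_{k^*}(1\wedge h)>0.$$
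The same difference tends to $0$ as $k\to\infty$. It tends to $-\infty$ as $k\to-\infty$, because $h_k\le10r\Lambda$. So the supremum is attained.

At an active level, $Pw_k^2\le(1+h_k)\Delta_k$. Together with $h_k\le10r\Lambda$ and (6.2), this first gives $w_k\le(r\Lambda)^2$. Hence
$$\Delta_k\le C\mathcal L\,w_k\bigl(1\wedge(h+w_k)\bigr).$$
Since $h_k\le h+C_1w_k$, we get $Pw_k\le C\mathcal L(h+w_k)$, which is the upper bound. Comparison with $k^*$ gives $C\mathcal Lw_k\ge w_{k^*}$, which is the lower bound. ∎

Only finitely many levels are active on $\mathcal B$, so $F$ is continuous.

**Proposition 6.4 (Convexity).** The function $F$ is convex and $C\mathcal L\Lambda$-Lipschitz on $\mathcal B$. If $k$ is active at $x$, then $F$ has a subgradient at $x$ within $C\mathcal L\Lambda(1\wedge h(x))$ of $\operatorname{grad}V_k(x)$.

*Proof.* Let $u$ be one of the functions $1/r$, $\rho_k$, $\Lambda\ell$ that equals $h_k$ at $x$, and write $w=w_k$. Then
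$$V_k+\Psi(u,w)+t^2/r^2$$
lies below $F$ and touches it at $x$. It suffices to show that this minorant is convex near $x$.

By (6.1), $w\le Cu/\mathcal L^4$ near $x$. Both $d=\rho_k$ and $d=\ell$ are $1$-Lipschitz with $(\sinh d)''\ge\sinh d$. They are therefore convex, and
$$
dd''+d'^2\ge d\tanh d\,(1-d'^2)+d'^2 .\tag{6.3}
$$
Since $\Psi$ is increasing in $u$, the singular part of $\Psi(u,w)''$ is nonnegative. We may thus compute almost everywhere.

For $v=1+u$,
$$
\Bigl(\frac{w^2}{v}\Bigr)''=\frac{2ww''+2(w'-wv'/v)^2}{v}-\frac{w^2v''}{v^2}.
$$
Also $v\dot\psi(u)\ge u$, $Aw\le v$ and $4Pw^2/v^2\le1/8$. Using $(u'+Aw')^2\ge u'^2/2-A^2w'^2$, we obtain
$$
(1+u)\,\Psi(u,w)''\ge\tfrac18(uu''+u'^2)-5P(ww''+w'^2).\tag{6.4}
$$
By (5.3), the subtracted term is at most $Cu^2/\mathcal L^3$. There are three cases.

*Case 1: $u=1/r$.* The loss is covered by $(t^2/r^2)''\ge2/r^2$.

*Case 2: $u=\rho_k$, or $u=\Lambda\ell$ with $\ell\le1$.* If $u=\rho_k$, then Lemma 6.1(b) gives $\rho_k\le2\rho\le C(\rho_k/\Lambda+\mathcal L)$ at $x$. Thus $d\le C\mathcal L$ in both situations. The right side of (6.3) is at least $(1\wedge d^2)/2$. Hence $uu''+u'^2\ge cu^2/\mathcal L^2$, which covers the loss.

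*Case 3: $u=\Lambda\ell$ with $\ell>1$.* By (6.3),
$$uu''+u'^2\ge\tfrac14\Lambda^2\bigl(1+\ell(1-\ell'^2)\bigr).$$
Since $\ell(o)=0$, the ratio $\sinh\ell/\sinh t$ is nondecreasing along rays from $o$. Every subgradient $\xi$ of $\ell$ therefore satisfies $\langle\xi,\operatorname{grad}t\rangle\ge\tanh\ell$. As $|\xi|\le1$, this gives $|\ell'-t'|\le2e^{-\ell}$.

Now use the second bound in (5.3), with $t\ge\ell$ and $w\le\Lambda\ell$:
$$
5P(ww''+w'^2)\le CP\Lambda\bigl(1+\ell(1-\ell'^2)\bigr).
$$
This loss is covered because $\Lambda\ge\mathcal L^3P$.

Convexity follows. By (6.1), both partial derivatives of $\Psi$ are at most $C\mathcal L(1\wedge h)$ in absolute value near $x$. The function $u$ is $\Lambda$-Lipschitz, and $|\operatorname{grad}(t^2/r^2)|\le20/r\le20(1\wedge h)$. A subgradient of the minorant thus has the stated form, and it is a subgradient of $F$. The Lipschitz bound follows. ∎

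### 6.3 Extension and smoothing

Put $\Gamma=\mathcal L^2\Lambda$ and $\nu=\delta/\Gamma^2$. By (6.1) and (6.2), $F(o)\le1$ and $F(\gamma(r))\le2-r$. Since $F$ is $(\Gamma/4)$-Lipschitz, $\Gamma(t-2r)>F$ where $t\ge4r$. Define
$$
\overline F=\max\{F,\ \Gamma(t-2r)\}\ \text{ on }\mathcal B,\qquad\overline F=\Gamma(t-2r)\ \text{ elsewhere}.
$$
This function is convex and $\Gamma$-Lipschitz on $\mathcal M$. The objective is its Moreau envelope
$$
f(x)=\min_y\Bigl\{\overline F(y)+\frac{d(x,y)^2}{2\nu}\Bigr\}.
$$

By Criscitiello and Boumal (2023, Lemma 10), after rescaling, $f$ is convex, $\Gamma$-Lipschitz and $((1+b)/\nu)$-smooth, with $\overline F-\nu\Gamma^2\le f\le\overline F$. The minimizing point $\operatorname{prox}_{\overline F}(x)$ is within $\nu\Gamma\le1$ of $x$. It depends continuously on $x$ (Bačák, 2014). Since $\Gamma=\mathcal L^{10}\sqrt N$ and $1/\nu=4\mathcal L^{21}N^2$, the regularity claims of Theorem 3.2 hold.

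**Lemma 6.5 (A solution determines all signs).** Both $f$ and $f+t^2/(4r)$ attain their minimum. Every $(r/8)$-solution $x$ of either objective satisfies $t(x)<2r$ and $\widehat s(x)=s$.

*Proof.* At $\gamma(r)$, both objectives are at most $2-3r/4$. Any point within $r/8$ of the infimum thus has $\overline F(x)\le-r/2$. This forces $t(x)<2r$, so the minimum is attained.

Lemmas 6.2 and 6.3 give $F\ge\psi(h)-\min\{t+1,r\}$. Hence $t(x)\ge r/2-1$ and $\lambda(x)\le r$. In particular, $\alpha_KS(t(x))\ge e^{r/4}/\mathcal L^8$.

For any fixed $C'$ and large $r_0$, concavity of the logarithm gives
$$
w_K(x)\ge c\log\Bigl(1+\frac{e^{r/4}}{\mathcal L^8}\Bigr)\ge\frac{cC'}{\mathcal L^8}\log\Bigl(1+\frac{e^{r/4}}{C'}\Bigr)\ge\frac{cC'r}{8\mathcal L^8}.
$$
Take $C'=8C_*/c$ and apply Lemma 6.1(a). ∎

## 7 Randomized lower bound

### 7.1 Simulation of local queries

For $y\in B(o,6r)$, write
$$
H(y)=\sinh\frac{\lambda(y)}\Lambda=\max\Bigl\{\sinh\ell_0,\ \sinh d_Y(y),\ \max_i\varpi_i\sinh\ell_i^{s_i}(y)\Bigr\}.
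$$
An *inspection* at $y$ returns all triples $(i,s_i,\tau_i)$ with
$$\varpi_i\sinh\ell_i^{s_i}(y)\ge e^{-\delta}H(y).$$

Its outcome determines $\lambda(y)$. It therefore determines $k(y)$, defined as the largest $k$ with $w_k(y)\ge\lambda(y)/\mathcal L^7$. By Lemma 6.1(a), it also determines $\gamma_k$ for all $k\le k(y)$.

**Lemma 7.1 (Local determination).** The point $y$ and the outcome of its inspection determine a function that equals $\overline F$ on the ball about $y$ of radius
$$\varrho(y)=\frac{\delta\,(1\wedge h(y))}{\mathcal L\Lambda}.$$

*Proof.* In the definition of $F$, keep only the returned walls and the levels $k\le k(y)$. This can only decrease $F$. We show that nothing changes on the ball.

There, $h$ varies by a relative amount at most $1/\mathcal L$, and each $w_k$ varies by a bounded factor. By (6.1), every level active on the ball is at most $k(y)$.

If $\lambda(y)<h(y)/2$, then $h_k=\rho_k$ wherever $k$ is active on the ball. The walls play no role.

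Otherwise $(1\wedge h(y))/\Lambda\le2(1\wedge H(y))$. Each term in $H$ is the hyperbolic sine of a nonnegative $1$-Lipschitz function. On the ball it changes by at most
$$C\varrho(y)(1+H(y))\le C\delta H(y)/\mathcal L.$$
An omitted term starts at least $\delta H(y)/2$ below the maximum, so it cannot become maximal. ∎

**Lemma 7.2 (From queries to inspections).** The germ of $f$ at any point $x$ is determined by at most $C\mathcal L$ adaptive inspections.

*Proof.* If $t(x)\ge5r$, the germ does not depend on the instance. Otherwise inspect $y_0=x$. Given $y_l$, inspect
$$y_{l+1}=\operatorname{prox}_{V_{k(y_l)}}(x),$$
where the proximal parameter is again $\nu$. Stop as soon as $w_{k(y_l)}(y_{l+1})\le\lambda(y_{l+1})$.

All these points are within $2\nu$ of $x$. If the procedure continues, then maximality of $k(y_l)$ gives
$$\lambda(y_{l+1})\le Cw_{k(y_l)}(y_l)\le\lambda(y_l)/2.$$
Since $1/r\le\lambda\le10r\Lambda$, it stops after $C\mathcal L$ steps. We then have $y=\operatorname{prox}_{V_k}(x)$ for a level $k$ with $w_k(y)\le h(y)$.

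We claim that $\overline F$ has a subgradient at $y$ within $2\Gamma(1\wedge h(y))$ of $\operatorname{grad}V_k(y)$. This is clear if $h(y)\ge1$.

Otherwise $\overline F=F$ near $y$. Let $k'$ be active at $y$. By Lemma 6.2, $|V_k-V_{k'}|\le Ch(y)^2$ on $B(y,h(y))$. Both functions have quadratic Taylor remainders, so their gradients at $y$ differ by at most $Ch(y)$. Proposition 6.4 now proves the claim.

The function $\overline F+d_x^2/(2\nu)$ is $(1/\nu)$-strongly convex. By the claim and the optimality of $y$, it has a subgradient of norm at most $2\Gamma(1\wedge h(y))$ at $y$. Hence
$$
d\bigl(y,\operatorname{prox}_{\overline F}(x)\bigr)\le2\nu\Gamma(1\wedge h(y))<\varrho(y).
$$

Consider two instances with the same outcomes. By Lemma 7.1, their functions $\overline F$ agree on the smaller of their two balls about $y$. For $x'$ near $x$, the instance with the smaller ball has its proximal point in the interior of that ball. By convexity, this is also the proximal point of the other instance. The two envelopes therefore agree near $x$. ∎

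### 7.2 Proof of the lower bounds

The integers $\tau_i$ prevent a method from making many walls tie. We draw them from a memoryless law, as in the random shifts of Miller, Peng and Xu (2013).

*Proof of Theorem 3.2.* Draw $s$ uniformly. Independently, draw independent geometric variables $\tau_i\ge0$ with $\mathbb P(\tau_i=l\mid\tau_i\ge l)=1/N$. The event
$$\mathcal E=\{\max_i\tau_i\le2N\mathcal L\}$$
has probability at least $1-KNe^{-2\mathcal L}\ge0.99$. The hard distribution is this law conditioned on $\mathcal E$. By averaging, it suffices to treat a deterministic method with $T\le Nr/\mathcal L^4$ queries.

By Lemma 7.2, the output on $\mathcal E$ is computed by a decision tree with at most $C\mathcal LT$ inspections. Inspections make sense for every $\tau$. We run the tree under the unconditioned law, stopping if its history is impossible on $\mathcal E$.

Condition on $s$ and on the history before an inspection at $y$. For an index that has never been returned, the history imposes only a lower bound on $\tau_i$. These variables therefore remain independent, and each takes any given value with probability at most $1/N$.

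Consider the indices of $\mathcal R(y,s)$ that have never been returned. Give each the score
$$\delta^{-1}\log\sinh\ell_i^{s_i}(y)-\tau_i.$$
At most one score strictly exceeds all the others. Any further returned index has a score within one of the maximum of the others, and not above it. Given the other scores, this leaves at most two values of $\tau_i$. By Lemma 5.3, the expected number of new triples from $\mathcal R(y,s)$ is at most
$$1+2|\mathcal R(y,s)|/N\le C\mathcal L.$$

On $\mathcal E$, every returned index lies in $\mathcal R(y,s)$, because $\varpi_i\in[\frac18,\frac14]$ and $e^{-\delta}\ge\frac12$. By Markov's inequality, the probability that $\mathcal E$ holds and more than $C\mathcal L^2T$ distinct triples are returned is at most $0.01$.

A leaf is determined by its distinct triples and the times at which they first appear. On $\mathcal E$, each such record has at most $e^{C\mathcal L}$ possible values. So there are at most $e^{C\mathcal L^3T}$ leaves with at most $C\mathcal L^2T$ triples. By Lemma 6.5, the output at a leaf can succeed for only one $s$. Therefore
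$$
\mathbb P(\mathcal E\text{ and success})\le0.01+e^{CNr/\mathcal L}\,2^{-KN}\le0.02 .
$$
Dividing by $\mathbb P(\mathcal E)$ completes the proof. ∎

*Proof of Theorem 3.1.* Rescale the metric so that $\kappa=1$. This preserves $\zeta$ and $Q$. Put $r=R/2=\zeta/2$.

For the Lipschitz class, let $N$ be the largest integer with $\mathcal L^{10}\sqrt N\le Q/16$. The hypothesis gives $N\ge1$, and maximality gives $N\ge cQ^2/\log^{20}(\zeta Q)$. The function $(8\varepsilon/r)f$ is $G$-Lipschitz, and its $\varepsilon$-solutions are the $(r/8)$-solutions of $f$.

For the other two classes, let $N$ be the largest integer with $\mathcal L^{22}N^2\le Q/(16\zeta)$. Again $N\ge1$, and $N\ge c\sqrt{Q/\zeta}/\log^{11}Q$. In the smooth class, use $(8\varepsilon/r)f$, which is $L$-smooth. In the strongly convex class, use
$$2r\mu\bigl(f+t^2/(4r)\bigr).$$
By (2.2), this function is $\mu$-strongly convex and is $L$-smooth on $\overline B(o,10R)$. Accuracy $\mu R^2/16$ corresponds to accuracy $r/8$ before scaling.

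In each case Theorem 3.2 gives $T>Nr/\mathcal L^4$, which yields the stated bound. ∎

## 8 Discussion

The separation between $h$-convexity and $g$-convexity does not depend on constant curvature. On each manifold covered by Theorem 3.1, and in the stated ranges, the $g$-convex problem is harder than its $h$-convex counterpart. The gap is at least $\widetilde\Omega(\zeta)$ for Lipschitz objectives and $\widetilde\Omega(\sqrt\zeta)$ for smooth ones. In particular, no method tailored to one such manifold can improve on the subgradient rate by more than logarithmic factors.

Negative curvature has two roles in the proof. Divergence of rays makes room for $\Theta(\zeta)$ independent blocks of signs. The strict convexity in (2.1) allows the objective to pass from one block to the next while keeping its slope along the hidden segment.

The results have three main limitations. First, the dimension threshold from Lemma 4.2 is extremely large, whereas dimension linear in the number of queries suffices for the deterministic Lipschitz bound on hyperbolic space. Second, we do not know whether the bounds on derivatives of curvature, used only in Lemma 5.1, can be removed. Third, although the oracle has unlimited order, only the gradient of the hard objective is shown to be Lipschitz. Extending this construction to the classes of Han (2026), with Lipschitz $p$-th derivative for $p\ge2$, would require smoother substitutes for the distances to the walls.

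## References

Alexander, S. and Bishop, R. (2003). $\mathcal FK$-convex functions on metric spaces. *Manuscripta Math.*, 110.

Anderson, M. (1983). The Dirichlet problem at infinity for manifolds of negative curvature. *J. Differential Geom.*, 18.

Bačák, M. (2014). *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter.

Bowditch, B. (1994). Some results on the geometry of convex hulls in manifolds of pinched negative curvature. *Comment. Math. Helv.*, 69.

Bridson, M. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

Criscitiello, C. (2026). Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.

Criscitiello, C. and Boumal, N. (2022). Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*.

Criscitiello, C. and Boumal, N. (2023). Curvature and complexity: Better lower bounds for geodesically convex optimization. *COLT*. arXiv:2306.02959.

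Criscitiello, C. and Kim, J. (2025). Horospherically convex optimization on Hadamard manifolds, Part I: Analysis and algorithms. arXiv:2505.16970.

Goodwin, A. (2026). A finite set with noncompact closed convex hull in a Hadamard space. arXiv:2609.06455.

Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31.

Hamilton, L. and Moitra, A. (2021). A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*.

Han, A. (2026). The blessing and curse of curvature in higher-order optimization: Horospherical versus geodesic convexity. arXiv:2608.06719.

Kim, J. and Yang, I. (2022). Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. *ICML*.

Lytchak, A. and Petrunin, A. (2022). About every convex set in any generic Riemannian manifold. *J. Reine Angew. Math.*, 782.

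Miller, G., Peng, R., and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA*.

Milman, V. and Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338.

Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. (2026). Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184.

Yomdin, Y. (1987). Volume growth and entropy. *Israel J. Math.*, 57.

Zhang, H. and Sra, S. (2016). First-order methods for geodesically convex optimization. *COLT*.
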